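# A note on a randomised algorithm for ranking assignments with polynomially bounded costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ranking the $K$ cheapest assignments of an $n\times n$ problem whose costs are integers between $0$ and $n^\beta$, for a fixed $\beta$. For every fixed $\varepsilon>0$, a Monte Carlo algorithm with time complexity $\mathcal O(n^C+Kn^\varepsilon\log K)$ is given, where $C$ depends only on $\beta$ and $\varepsilon$. Each assignment is returned with its cost, in a compressed form that can be expanded in $\mathcal O(n)$ time. Published algorithms spend at least quadratic time per assignment. The constant $C$ is very large, so the gain is theoretical and concerns large $K$.

**Key words:** Assignment problem, ranking, randomised algorithms

**AMS classification:** 90C27, 05C85, 68W20

## 1 Introduction

The assignment problem asks for a perfect matching of least cost in a bipartite network with $n$ nodes on each side. Its ranking version asks for the $K$ cheapest ones, in order.

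Murty [13] solved the ranking problem in $\mathcal O(Kn^4)$ time. Chegireddy and Hamacher [4] obtained $\mathcal O(Kn^3)$. Pascoal, Captivo and Clímaco [14] reached the same bound by reoptimising within Murty's method; see also Miller, Stone and Cox [11]. Könen, Schmidt and Spisla [10] extended it to integer flows. The method of [4] needs a constant number of all-pairs shortest path computations per assignment. For polynomially bounded integer costs, Alman and Vassilevska Williams [3] recently reduced the cost of such a computation to $\mathcal O(n^{2.9995})$, and improvements have followed [15]. This approach cannot go below $n^2$ per assignment.

Much less time per solution is known for two related problems, provided the solutions are not written out in full. They are the ranking of walks (Eppstein [6]) and the enumeration of bipartite perfect matchings without costs (Uno [17]).

This note obtains a result of that kind for ranking assignments. For polynomially bounded integer costs and any fixed $\varepsilon>0$, the $K$ best assignments are found, in compressed form and with probability at least $1-1/n$, in time
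$$\mathcal O(n^C+Kn^\varepsilon\log K).$$
The exponent $C$ does not depend on $K$. Thus the exponent of $n$ in the time per assignment becomes arbitrarily small. When $K$ is a sufficiently large power of $n$, the total is even smaller than the size $Kn$ of an explicit list. No improvement is claimed for small $K$ or for unrestricted costs.

Section 2 fixes the notation. Section 3 describes the algorithm, proves the supporting lemmas and ends with the complexity bound, Theorem 2. Section 4 discusses its limitations.

## 2 The assignment problem

Let $(\mathcal N_1\cup\mathcal N_2,\mathcal A)$ be a bipartite network, not necessarily complete, with the nodes on each side numbered $1,\dots,n$ and with nonnegative integer costs $c_{ij}$. An *assignment* $a$ is a set of $n$ arcs without common end nodes, and $c(a)$ is its total cost.

An *instance* is such a network together with a bound $B$. Its *solutions* are the assignments of cost at most $B$, and $\kappa$ denotes their number. Subinstances are obtained by deleting and forcing arcs. To *force* $(i,j)$ is to delete the other arcs leaving $i$.

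An optimal assignment $a_0$, with integer reduced costs $w\ge0$ that vanish on $a_0$, can be found in $\mathcal O(n^3)$ time [2]. Renumber the nodes so that $a_0=\{(i,i)\}$, and put $b=B-c(a_0)$. Two standard descriptions of the solutions will be used.

1. Let $G$ be the digraph on $\{1,\dots,n\}$ with arcs $\mathcal A-a_0$ and weights $w$. The solutions are identified with the unions of node-disjoint cycles of $G$ of total weight at most $b$.
2. The *residual network* is obtained by reversing the arcs of $a_0$ and negating their costs. It has no negative cycle. The solutions correspond to its *balanced* arc sets (equal in-degree and out-degree at every node) of weight at most $b$.

**Lemma 1.** *There are at most $\kappa^\theta$ nonnegative integer circulations in $G$ that have weight at most $b$ and visit every node at most $\theta$ times.*

*Proof.* Add copies of the arcs $(i,i)$ until the circulation becomes a $\theta$-regular bipartite multigraph. By König's theorem, this splits into $\theta$ assignments. Each is a solution because $w\ge0$. ∎

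## 3 The ranking assignments problem

Given $K\ge2$, at most the number of assignments, the task is to find distinct assignments $a_1,\dots,a_K$ of nondecreasing cost such that no other assignment is cheaper than $a_K$. The model is a random access machine with words of $\mathcal O(\log(nK))$ bits.

The methods of [4, 13, 14] partition the assignments by forcing and deleting arcs, and optimise over each part separately. The method below also partitions, but it solves a full-size problem only when many solutions can pay for it. The remaining parts are handled in batches.

Several ingredients are borrowed. Describing solutions by their deviations from shortest paths follows [6], and shrinking subproblems to amortise their cost follows [17]. The local sampling in Sect. 3.2 resembles the synchronising sets of [9]. Random determinants and random perturbations are used as in [12]. The combination of sparse recovery with rectangular matrix multiplication comes from [1, 8].

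### 3.1 Outline of the new algorithm

We first list all the solutions of an instance whose costs and bound are at most $n^{\beta'}$, for a constant $\beta'$. Fix $0<\varepsilon\le1$, assume that $n$ is large, and put
$$\delta=\varepsilon/11,\qquad k=\lceil n^\delta\rceil .$$

An instance is *moderate* if $\kappa\le n^g$, where $g$ is a given constant. The following conventions apply up to Theorem 1.

- Exponents of $n$ in running times may depend on $\beta'$ and $\varepsilon$, but **never on $g$**.
- $\tilde{\mathcal O}$ hides constants and powers of $\log n$, which may depend on $g$.
- "With high probability" (w.h.p.) means with failure probability $n^{-g'}$, where any constant $g'$ can be obtained by changing hidden factors only. Accordingly, $\Lambda$ denotes a sufficiently large constant multiple of $\log n$.
- Running times are claimed w.h.p., and only for moderate instances. Every call uses fresh random choices.

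Each solution will be described by a few *labels*, which are walks taken from a fixed family of polynomial size. A random set $S$ of arcs of $G$ partitions the solutions according to their *pattern* $a\cap S$. For every small set $Y$ of labels, we find the patterns of the solutions containing $Y$. For each pattern, this information either allows its solutions to be listed cheaply or shows that they are numerous enough to pay for a recursive call.

The constants $L$ and $j_0,\dots,j_{L-1}$ are chosen later, and $\ell_i=n^{1-i/L}$. The initial call has $i=0$.

```
Algorithm 1 - List(I, i)
  a_0 <- optimal assignment of I
  If (I has no solution) Then Return
  If (i = L) Then Output a_0 and Return
  Construct the labels of I                                /* Sect. 3.2 */
  S <- arcs of G, taken independently with probability min{1, Λ/ℓ_{i+1}}
  For (each set Y of at most j_i labels) Do
      Compute Patterns(Y)                                  /* Procedure 1.1 */
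  For (each Π in Patterns(∅)) Do
      I_Π <- I with Π forced and S - Π deleted
      Apply Lemma 5 to I_Π, with j = j_i and the family {Y : Π ∈ Patterns(Y)}
      If (the answer is "rich") Then List(I_Π, i+1)
      Else Output the solutions found
  EndFor
```

### 3.2 Labels

**Lemma 2.** *There are $\gamma=\mathcal O(\log^2n)$ and a randomised polynomial-time construction of a node set $X$ such that, for a moderate instance, w.h.p. $|X|=\tilde{\mathcal O}(1)$ and every cycle of $G-X$ has weight greater than $b/\gamma$.*

*Proof.* Let $\theta=\lceil\log_22n\rceil$ and $\gamma=\lceil\theta g\log_2n\rceil+2$. Call a cycle *light* if its weight is at most $b/\gamma$. Let $\nu$ be the value of a maximum fractional packing of light cycles, with unit node capacities.

Suppose that $\nu\ge2\gamma$, and draw $\gamma$ cycles independently from the normalised packing. A given node lies on $\theta$ or more of them with probability at most $(\gamma/\nu)^\theta\le1/(2n)$. By Lemma 1, their sum therefore belongs, with probability at least $1/2$, to a fixed set of at most $n^{g\theta}$ circulations.

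Fix a circulation $\varphi$. If the sum is $\varphi$, the cycles can be ordered so that each contains the lowest-numbered node still used by $\varphi$ after the preceding cycles are subtracted. For a fixed order, this has probability at most $\nu^{-\gamma}$. Hence
$$1/2\le n^{g\theta}\gamma!\,\nu^{-\gamma}\le n^{g\theta}2^{-\gamma}\le1/4,$$
a contradiction.

By duality there is $y\ge0$ with $\sum_vy_v<2\gamma$ whose sum over each light cycle is at least $1$. An optimal $y$ is found by the ellipsoid method [7]. Separation is a shortest path problem on the polynomially many pairs (node, accumulated weight). Put each node $v$ in $X$ with probability $\min\{1,\Lambda y_v\}$. Each of the at most $\kappa$ light cycles is missed with probability at most $e^{-\Lambda}$, and Chernoff's inequality bounds $|X|$. ∎

Make the shortest paths of $G-X$ unique by a lexicographic perturbation. These paths, and all paths without arcs, are called *geodesics*. Subpaths of geodesics are geodesics.

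A *forward piece* from $v$ is a non-geodesic walk formed by a geodesic starting at $v$ followed by one arc. A *backward piece* to $v$ is a non-geodesic walk formed by one arc followed by a geodesic ending at $v$. Along a cycle, each node has exactly one piece of each kind, and neither is longer than the cycle. Write $|Q|$ for the number of arcs of $Q$.

Choose independent uniform values $\rho(v)\in[0,1]$; $\mathcal O(\log n)$ bits of precision suffice. A *label* consists of a node $v$, a backward piece $Q_0$ to $v$, a forward piece $Q_1$ from $v$, and a forward piece $Q_2$ from the end of $Q_1$, subject to
$$\rho(v)\le\Lambda/\min\{|Q_0|,|Q_1|\}.$$
A solution *contains* a label if it contains all its arcs, and $v$ is then an *anchor* of the solution. A solution contains exactly one label for each of its anchors. It is *covered* if each of its arcs in $G$ belongs to a label that it contains.

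**Lemma 3.** *There are at most $n^7$ labels, and any fixed solution is covered w.h.p. If the instance is moderate, then w.h.p.:*

*(a) every solution contains at most $\lambda=\tilde{\mathcal O}(1)$ labels;*

*(b) two geodesics of weight at most $b$ have $\tilde{\mathcal O}(1)$ maximal common subpaths, counting single nodes.*

*Proof.* A piece is determined by one end node and one arc, which gives the count.

Take two consecutive forward pieces $Q_1,Q_2$ on a cycle of a solution, and let $x=\min\{|Q_1|,|Q_2|\}$. If $x=|Q_1|$, the first $x$ nodes of $Q_2$ have backward pieces of at most $2x$ arcs. Otherwise, the last $x$ nodes of $Q_1$ have forward pieces of at most $2x$ arcs. In both cases the $x$ nodes are distinct, and one of them is an anchor with probability at least $1-e^{-\Lambda/2}$. So w.h.p. every cycle of the solution has an anchor, and the label of each anchor reaches an anchor further along the cycle. The solution is then covered.

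(a) We first bound the number of arc-disjoint pieces in a solution $a$. At most $2|X|$ of them meet $X$. Let $Q_1,\dots,Q_r$ be the others, and let $Q_i'$ be the geodesic with the same ends as $Q_i$.

Replacing any selection of the $Q_i$ by the corresponding $Q'_i$ turns $a$ into closed walks of total weight at most $b$. They visit each node of $X$ at most once. Cut them at the visits to a node $v\notin X$. Each resulting closed walk through $v$ either meets $X$ or weighs more than $b/\gamma$. Thus every node is visited at most $\theta=|X|+\gamma$ times.

Choose an arc $f_i$ of $Q_i$ that is not in $Q_i'$. By the preceding bound, $f_i$ lies on at most $\theta$ of the paths $Q'_l$. By Turán's theorem there is a set of at least $r/(2\theta+1)$ indices within which no $f_i$ lies on any $Q'_l$. Different selections from this set give different circulations. Lemma 1 yields $2^{r/(2\theta+1)}\le\kappa^\theta$. Hence $a$ has at most $\mu=\tilde{\mathcal O}(1)$ arc-disjoint pieces.

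Among the forward pieces of $a$ with at most $x$ arcs, each overlaps fewer than $2x$ others. There are therefore at most $2x\mu$ of them, and likewise for backward pieces. Summing over dyadic ranges of $x$, the expected number of anchors is $\mathcal O(\Lambda\mu\log n)$. The nodes become anchors independently, so Chernoff's inequality and a union bound give (a).

(b) The common subpaths occur in opposite orders on the two geodesics. Indeed, if two of them occurred in the same order, uniqueness would make the geodesics agree between them. Thus $r$ common subpaths give $r-1$ closed walks in $G-X$ of total weight at most $2b$, and $r-1<2\gamma$. ∎

In polynomial time we tabulate, for every geodesic, its weight, the positions of its nodes and its arcs in $S$. We also tabulate the common subpaths of every pair of geodesics.

### 3.3 Recovering solutions from their labels

Let $A_1,\dots,A_m$ be sets of size at most $u$, and let $j\ge1$. Let $\mathcal F\ni\emptyset$ be a family of sets of size at most $j$, each contained in some $A_i$. Its members are classified in order of decreasing size. For $F\in\mathcal F$, put
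$$O(F)=\{\tau\notin F:\ F\cup\{\tau\}\text{ is an open member of }\mathcal F\}.$$
The set $F$ is *open* if $|F|=j$ or $|O(F)|>k$, and *closed* otherwise.

**Lemma 4.** *If $\emptyset$ is open, then $m\ge(k/u)^j$. If $\emptyset$ is closed and $\mathcal F$ includes every subset of $A_i$ of size at most $j$, then $F\subseteq A_i\subseteq F\cup O(F)$ for some closed $F$.*

*Proof.* In the first case, repeatedly adding an element of $O(F)$ gives at least $k^j$ sequences of length $j$. Each lies in some $A_i$, and each $A_i$ contains at most $u^j$ of them. In the second case, take a maximal closed subset $F$ of $A_i$. ∎

**Lemma 5.** *Let $J$ be obtained from $I$ by forcing at most $k$ arcs of $G$ and $\mathcal O(1)$ labels, and by deleting arcs of $G$. Let $j$ be constant. Suppose we are given a family $\mathcal F\ni\emptyset$ of sets of at most $j$ labels, each contained in a solution of $J$, which includes all such sets contained in a covered solution of $J$. In $\tilde{\mathcal O}(k^9\kappa(J))$ time one can either*

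- *answer "rich", which for moderate $I$ implies $\kappa(J)\ge k^{j/2}$; or*
- *list solutions of $J$, including all the covered ones, each at most $\tilde{\mathcal O}(1)$ times and each as a list of $\tilde{\mathcal O}(k^3)$ geodesics and arcs.*

*Proof.* Apply Lemma 4 to the label sets of the solutions of $J$. Note that $|\mathcal F|\le(\lambda+1)^j\kappa(J)$. If $\emptyset$ is open, answer "rich", since $k/\lambda\ge k^{1/2}$.

Otherwise, for each closed $F$, let $H$ be the union of the labels in $F\cup O(F)$ and of the forced arcs and labels. Every arc of $H$ is allowed in $J$. Moreover, $H$ is a union of $\mathcal O(k)$ paths, each a single arc or a geodesic of weight at most $b$.

Mark the ends of these paths and of their pairwise maximal common subpaths. By Lemma 3(b), $\tilde{\mathcal O}(k^2)$ nodes are marked. Using the tables, cut every path at its marked nodes. This gives $\tilde{\mathcal O}(k^3)$ segments, any two of which are equal or internally disjoint.

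Replace each distinct segment by a two-arc path of the same weight. Give every node a loop of cost zero, except the middle nodes of the segments that are forced in $J$ or belong to a label of $F$. The resulting assignment problem has size $\tilde{\mathcal O}(k^3)$. Its assignments of cost at most $b$ are exactly the solutions of $J$ that contain $F$ and lie in $H$. Rank them by [14], in $\tilde{\mathcal O}(k^9)$ time each, until the cost exceeds $b$.

By Lemma 4, every covered solution is found. A solution is found only for sets $F$ that it contains, hence at most $(\lambda+1)^j$ times. ∎

### 3.4 Branching on few arcs

**Lemma 6.** *Given an instance and a set $S'$ of at most $k$ arcs, the sets $a\cap S'$, over all solutions $a$, can be listed in $\tilde{\mathcal O}(n^3+k^4\kappa)$ time.*

*Proof.* Assume that there is a solution, and use a binary partition. A state consists of a network $D$ with weights $w$ and no negative cycle, a budget $b\ge0$, and the undecided arcs of $S'$. Let $\kappa(D)$ count its balanced sets of weight at most $b$. The first state is the residual network.

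Choose an undecided arc $e$. The first child deletes $e$. If a shortest cycle $P$ through $e$ has $w(P)\le b$, there is a second child $D'$. It reverses $P$, negates the weights on $P$, deletes $e$, and has budget $b'=b-w(P)$. Symmetric difference with $P$ maps the balanced sets containing $e$ bijectively to those of $D'$. So the leaves give the required sets, and the values $\kappa(D)$ at each depth sum to $\kappa$. It suffices to process each state in $\tilde{\mathcal O}(k^3\kappa(D))$ time.

For an undecided arc $q$, let $D_q$ be the union of the closed walks through $q$ of weight at most $b$. A *branch node* of $D_q$ is a node of total degree at least three. An *edge* is an arc taken without its orientation.

*Claim 1. $D_q$ has fewer than $\kappa(D)$ more arcs than nodes, and hence at most $2\kappa(D)$ branch nodes.*

Suppose that $D_q$ is nonempty. Take in it a shortest path out-tree from the head of $q$ and a shortest path in-tree to the tail of $q$. Let $f=(u,v)\ne q$ be outside the in-tree. The closed walk formed by $q$, the out-tree path to $u$, $f$ and the in-tree path from $v$ has weight at most $b$. It therefore contains a cycle through $f$ of weight at most $b$. Among the arcs of this cycle outside the in-tree and different from $q$, the arc $f$ has the deepest tail in the out-tree. So different arcs $f$ give different cycles, proving the claim.

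*Claim 2. A closed walk of $D'$ of weight at most $b'$ that meets $P$ uses only edges of $D_e$. Every branch node of $D'_q$ is a branch node of $D_q$ or of $D_e$.*

The usual update of node potentials [2] makes all reduced weights nonnegative, and zero on $P-e$. Apart from edges of $P$, the closed walk consists of *bridges*, that is, walks of $D$ between consecutive visits to $P$. Each bridge has reduced weight at most $b'$. Follow $P$ from the head of $e$ to the start of the bridge, then the bridge, then $P$ to the tail of $e$, and finally $e$. This closed walk has weight at most $b'+w(P)=b$. So the bridge lies in $D_e$, and also in $D_q$ if it contains $q$.

Now suppose that two arcs $f_1,f_2$ of $D'_q$ leave a node $x$; the case of two entering arcs is symmetric. Let $R$ be a shortest walk of $D'$ that starts with $q$ and ends at $x$. For each $i$, a closed walk of weight at most $b'$ contains $R$ followed by $f_i$. If $R$ meets $P$, both closed walks use only edges of $D_e$. Otherwise, each contains $R$ and $f_i$ in a single bridge or avoids $P$ altogether, so $R,f_1,f_2$ lie in $D_q$. The last arc of $R$, together with $f_1$ and $f_2$, shows that $x$ is a branch node of $D_e$ or of $D_q$.

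*The compressed state.* Let $U$ consist of the ends of the undecided arcs and the branch nodes of all the $D_q$. Cut each $D_q$ at $U$ into directed segments. Let $\Gamma$ be the network on $U$ with one arc for each distinct segment. By Claim 1, $|U|=\mathcal O(k\kappa(D))$ and $\Gamma$ has $\mathcal O(k^2\kappa(D))$ arcs. We store only $\Gamma$, with weights and potentials. Segments from different $D_q$ may overlap. However, an arc of $\Gamma$ that lies in $D_e$ is necessarily one of the segments of $D_e$, and these are edge-disjoint.

The cycle $P$ can be found in $\Gamma$. Let $\Gamma'$ result from reversing $P$ and deleting $e$ there. We check that, for each remaining undecided $q$, the networks $\Gamma'$ and $D'$ have the same closed walks through $q$ of weight at most $b'$.

Such a walk of $D'$ lies in $D_q$ if it avoids $P$, and uses edges of $D_e$ otherwise. In both cases it consists of whole segments, so it is a walk of $\Gamma'$.

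Conversely, take such a walk of $\Gamma'$. We must show that its arcs outside $P$ share no edge of $D$ with $P$. If it meets $P$ in $\Gamma$, Claim 2 applied to $\Gamma$ shows that these arcs are segments of $D_e$. If it meets $P$ only in $D$, then together with $P$ it forms a closed walk of weight at most $b$, with the same conclusion. Edge-disjointness settles both cases, and otherwise there is nothing to prove.

Two runs of Dijkstra's algorithm in $\Gamma'$ thus determine $D'_q$. By Claim 2, all its branch nodes belong to $U$, so it is obtained already cut into its segments at $U$. We read off the new set $U$, which is a subset of the old one, and concatenate segments through the discarded nodes. Equal segments are identified by comparing their sequences of arcs of $\Gamma'$. The first child is treated in the same way, without reversal. This takes $\tilde{\mathcal O}(k^3\kappa(D))$ time. The first compressed state is built directly in $\tilde{\mathcal O}(n^3)$ time. ∎

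### 3.5 Extending many partial assignments at once

We use Coppersmith's theorem [5] in the following form. For every $\eta>0$, an $s\times\lfloor s^{1/6}\rfloor$ matrix and an $\lfloor s^{1/6}\rfloor\times s$ matrix over a field of characteristic two can be multiplied with $\mathcal O(s^{2+\eta})$ field operations.

Let $S_1,S_2$ be disjoint sets of arcs, and let $t$ be constant. An *extension* of $T\subseteq S_1$ is a set $T'\subseteq S_2$ with $|T'|\le t$ such that some solution $a$ satisfies $a\cap S_1=T$ and $T'\subseteq a$.

**Lemma 7.** *Let $\mathcal T$ be a family of polynomially many $r$-element subsets of $S_1$, with $\sigma$ extensions in total. W.h.p., all these extensions can be listed in time*
$$\tilde{\mathcal O}\big(n^{c_1}+k(r+1)^{2t}(|\mathcal T|\,n^{c_0}+\sigma)\big),$$
*where $c_0\ge3$ depends only on $\beta'$, and $c_1$ only on $\beta'$ and $t$.*

*Proof.* Add $B+1$ to the costs in $S_1$, put $B'=B+r(B+1)$, and give the missing arcs cost $B'+1$. Denote the new costs by $c'$. Then $T'$ extends $T$ exactly when some assignment containing $T\cup T'$ has $c'$-cost at most $B'$.

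*A determinant identity.* Work in a sufficiently large field with $2^{\mathcal O(\log n)}$ elements. Let $A$ be the $n\times n$ matrix with entries $A_e=x_ez^{c'_e}$. Define a matrix indexed by arcs by $Z_{(i,j),(i',j')}=(A^{-1})_{ji'}A_{i'j'}$. In characteristic two, Jacobi's identity for complementary minors gives, for every arc set $R$,
$$f_R:=\sum_{a\supseteq R}\ \prod_{e\in a}A_e=\det A\cdot\det Z[R,R].\tag{1}$$
Both sides vanish if two arcs of $R$ share a node. Let $\Phi(T,T')$ be the sum of the coefficients of $z^0,\dots,z^{B'}$ in $f_{T\cup T'}$. It is a nonzero polynomial in $x$ exactly when $T'$ extends $T$.

Write $Z[T\cup T',T\cup T']$ as its $T\times T$ block plus the remainder, and expand the determinant of this sum:
$$\det Z[T\cup T',T\cup T']=\sum_{\substack{I,J\subseteq T\\|I|=|J|\le t}}\det Z[T-I,T-J]\cdot\det\begin{pmatrix}0&Z[I,T']\\Z[T',J]&Z[T',T']\end{pmatrix}.\tag{2}$$
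The terms with $|I|>t$ vanish because of the zero block. In each remaining term, the first factor is independent of $T'$, and the second depends on $T$ only through $I$ and $J$.

Substitute random field elements for the $x_e$. Let $d=n\max c'_e$, which bounds the degrees in $z$ of $\det A$ and of the $f_R$. W.h.p. $\det A$ is a nonzero polynomial, so we can choose $d+1$ points where it does not vanish. By interpolation, $\Phi(T,T')$ is a fixed linear combination of the values of $f_{T\cup T'}$ at these points. From (1) and (2),
$$\Phi(T,T')=\sum_{I,J}\langle u_{T,I,J},\,v_{I,J,T'}\rangle,\tag{3}$$
with at most $(r+1)^{2t}$ terms and vectors of length $d+1$. Each vector $u$ is computed in $\tilde{\mathcal O}(dn^3)$ time. There are $\mathcal O(n^{6t})$ vectors $v$, and all are precomputed.

*Group tests.* Choose a random field element $y_{T'}$ for each candidate $T'$. To *test* a group $\mathcal G$ of candidates for $T$ is to compute $\sum_{T'\in\mathcal G}y_{T'}\Phi(T,T')$. This is a polynomial of degree at most $n+1$ in $x$ and $y$. By the Schwartz–Zippel lemma [16], w.h.p. its value is nonzero exactly when $\mathcal G$ contains an extension of $T$.

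Let $s_0$ be the least power of two not below $(d+1)^6$. For $s=s_0,2s_0,\dots$, until $s$ exceeds twice the number of candidates, choose $\Lambda$ independent random distributions of the candidates into $s$ groups. Number the candidates in binary. For each group and each bit position, test the two subgroups defined by that bit. The answers show whether the group has no extension, one, or several, and they identify the extension when there is exactly one.

For each $T$, increase $s$ until at least half the groups are free of extensions in every distribution. Suppose that $T$ has $\sigma_T$ extensions.

- If $s\ge2\sigma_T$, the process stops.
- If $\sigma_T\ge2s$, a distribution passes with probability at most $2e^{-2}$, by Markov's inequality. So w.h.p. the process does not stop.
- If $\sigma_T<2s$, a given extension is alone in its group with probability at least $(1-1/s)^{2s}\ge1/16$ in each distribution.

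Thus w.h.p. all the extensions are found, with $s=\mathcal O(s_0+\sigma_T)$.

*Performing the tests.* Fix $s$ and $(I,J)$. Precompute the $\tilde{\mathcal O}(s)$ column vectors $\sum_{T'\in\mathcal G}y_{T'}v_{I,J,T'}$, one for each test. Take as rows the vectors $u_{T,I,J}$ of the unfinished sets $T\supseteq I\cup J$. Multiply the two matrices in blocks of $s_0$ rows and $s_0$ columns, choosing $\eta$ so that $s_0^\eta\le k$. This costs $\tilde{\mathcal O}(ks)$ per row. By (3), adding the results over $(I,J)$ gives all the tests.

Padding adds fewer than $s_0$ rows for each $s$ and $(I,J)$. Its cost and that of the precomputation are included in $n^{c_1}$. ∎

### 3.6 Listing patterns

Put $h=6\Lambda n^{1/L}$. Choose the constants $j_*$, $t$ and $L$, in this order, so that for large $n$
$$k^{j_*/2}\ge n^3,\qquad k^{t/2}\ge n^{7j_*+c_0+2},\qquad (h+1)^{3t+1}\le k.\tag{4}$$
This is possible because $c_0$ does not depend on $t$.

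Order $S$ as $e_1,e_2,\dots$, and let $I_Y$ be $I$ with the labels of $Y$ forced. For $T\subseteq S$, let $p$ be its largest index, with $p=0$ if $T=\emptyset$. The *class* of $T$ consists of the solutions of $I_Y$ whose intersection with $S_1=\{e_1,\dots,e_p\}$ is $T$. Extensions of $T$ refer to this $S_1$ and to $S_2=S-S_1$.

**Procedure 1.1.** *Patterns$(Y)$.* Initially only $T=\emptyset$ is active. For $r=0,1,\dots$, process the active sets of size $r$ as follows.

1. For every set $Y'$ of at most $j_*$ labels, find the extensions of these sets in $I_{Y\cup Y'}$. Use one call of Lemma 7 for each $Y'$ and each value of $p$.
2. Discard each $T$ whose class is empty. For each other $T$, classify its extensions in $I_Y$ as in Lemma 4, with $j=t$ and with the sets $a\cap S_2$, for $a$ in the class, as the $A_i$.
3. If $\emptyset$ is open, solve an assignment problem to decide whether $T$ itself is a pattern, and report it if so. Activate $T\cup\{e\}$ for every $e\in S_2$.
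4. If $\emptyset$ is closed, consider each closed extension $F$. Let $J$ be the subinstance formed by the class of $T$ with $F$ forced. Apply Lemma 5 to $J$, with $j=j_*$ and the family of those $Y'$ for which step 1 found $F$.
   - If solutions are returned, report their patterns.
   - If the answer is "rich", delete from $J$ the arcs of $S$ outside $T\cup F\cup O(F)$. Report the patterns given by Lemma 6 with $S'=O(F)$.

**Lemma 8.** *Provided the calls of Lemma 7 succeed, Procedure 1.1 reports only patterns of solutions of $I_Y$, and it reports the pattern of every covered one. If $I$ is moderate and its patterns have at most $h$ arcs, the time is $\tilde{\mathcal O}(n^{C_*}+k^{10}\kappa(I_Y))$, where $C_*$ depends only on $\beta'$ and $\varepsilon$.*

*Proof.* Step 3 partitions the class of $T$. In step 4, Lemma 4 gives, for every solution $a$ of the class, a closed $F$ with $F\subseteq a\cap S_2\subseteq F\cup O(F)$. Correctness follows from Lemmas 5 and 6.

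Write $\kappa=\kappa(I_Y)$. A solution belongs to at most $h+1$ classes. A class that reaches step 3 has at least $(k/h)^t\ge k^{t/2}$ solutions. Hence at most
$$1+n^2(h+1)\kappa/k^{t/2}$$
sets are ever active. There are $\mathcal O(n^{7j_*})$ sets $Y'$. By (4), the terms $|\mathcal T|n^{c_0}$ of Lemma 7 and the work in step 3 cost $\tilde{\mathcal O}(k^2\kappa)$ in total, plus a fixed polynomial for the root.

Each solution accounts for at most $(h+1)^{t+1}(\lambda+1)^{j_*}$ of the triples $(T,T',Y')$ listed in step 1. By (4), the terms $\sigma$ of Lemma 7 also cost $\tilde{\mathcal O}(k^2\kappa)$. The terms $n^{c_1}$ arise in $\mathcal O(n^{7j_*+3})$ calls.

The classes that reach step 4 are disjoint, so $\sum\kappa(J)\le(h+1)^t\kappa\le k\kappa$. Lemma 5 costs $\tilde{\mathcal O}(k^9\kappa(J))$. So does Lemma 6, since it is used only when $\kappa(J)\ge k^{j_*/2}\ge n^3$. ∎

### 3.7 Computational complexity

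**Theorem 1.** *There is $C_0$, depending only on $\beta'$ and $\varepsilon$, with the following properties. On a moderate instance with costs and bound at most $n^{\beta'}$, Algorithm 1 lists all solutions in compressed form in $\tilde{\mathcal O}(n^{C_0}+k^{10}\kappa)$ time, w.h.p. If the instance is not moderate and the run has a polynomial time limit, then for any fixed solution, w.h.p. the run is interrupted or lists that solution.*

*Proof.* Fix a solution, and consider a call whose instance contains it. By Lemma 3 it is covered w.h.p. By Lemmas 8 and 5, it is then either output or passed to a call at the next level. At level $L-1$ all arcs of $G$ are sampled, so an instance at level $L$ has only one assignment. This argument does not use moderation, and proves the last assertion. For a moderate instance, a union bound shows that all solutions are listed.

For the running time, we show that w.h.p. any two solutions of a call at level $i$ differ at no more than $\ell_i$ nodes of $\mathcal N_1$. This is clear for $i=0$. Two solutions that differ at more than $\ell_{i+1}$ nodes differ in more than $\ell_{i+1}$ arcs of $G$. They have the same pattern with probability at most $e^{-\Lambda}$, which gives the induction step. In particular, a solution at level $i$ has at most $\ell_i$ arcs in $G$, and w.h.p. at most $h$ of them are sampled. So Lemma 8 applies.

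Take $C_*$ to be an integer large enough to include the construction of the labels and tables. Define
$$C_L=3,\qquad j_i=\lceil2C_{i+1}/\delta\rceil,\qquad C_i=C_*+7j_i.$$
We prove by downward induction that a call at level $i$ takes $\tilde{\mathcal O}(n^{C_i}+k^{10}\kappa)$ time.

There are $\mathcal O(n^{7j_i})$ sets $Y$, and $\sum_Y\kappa(I_Y)\le(\lambda+1)^{j_i}\kappa$. Hence the calls of Procedure 1.1 meet the bound. The instances $I_\Pi$ partition the solutions, so the applications of Lemma 5 also meet it. A recursive call occurs only when $\kappa(I_\Pi)\ge k^{j_i/2}\ge n^{C_{i+1}}$. By induction it costs $\tilde{\mathcal O}(k^{10}\kappa(I_\Pi))$. The number of levels is constant, which completes the proof. ∎

Repetitions are removed by fingerprints. Give every arc a random string of $\mathcal O(\log n)$ bits, and keep one assignment for each value of the exclusive-or over its arcs. Tabulating the contribution of each geodesic makes this computable from the compressed form. Equal assignments are always identified, and distinct ones are distinguished w.h.p.

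It remains to find the bound $B$ and to remove the restriction on $\kappa$. From now on the costs lie between $0$ and $n^\beta$, and $\beta'=\beta+11$.

**Lemma 9.** *Let $1\le K\le n^g/3$. In $\tilde{\mathcal O}(n^{C_0}+k^{10}K)$ time one can produce a list of at most $K$ distinct assignments. With probability at least $1/2$, it consists of $K$ cheapest assignments, or of all assignments if there are fewer than $K$.*

*Proof.* Replace $c_e$ by $n^9c_e+r_e$, with $r_e$ independent and uniform in $\{0,\dots,n^8-1\}$. This only refines the order of the assignments. Let $B^*$ be the $K$-th smallest new cost, or $2n^{\beta+10}$ if there are fewer than $K$ assignments. We claim that, with probability at least $1-n^{-2}$, at most $3K$ assignments cost at most $B^*$.

Otherwise, more than $2K$ assignments cost exactly $B^*$. Some arc $e$ is then used by at least $K/n^2$ of them and avoided by at least $K/n^2$. If not, at least two of them would agree with the majority on every arc.

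Fix $e$ and all costs other than that of $e$. There are at most $n^2$ values $v$ such that, among the assignments avoiding $e$, at least $K/n^2$ cost $v$ and fewer than $K$ cost less. The same holds among the assignments using $e$, with the cost of $e$ omitted. The cost of $e$ must be a difference of two such values, which leaves at most $n^4$ choices. A union bound over $e$ proves the claim.

Run Algorithm 1 with the time limit given by Theorem 1 for $\kappa=3K$. W.h.p., a run with $B\le B^*$ finishes and lists all solutions, while a run with $B>B^*$ is interrupted or lists at least $K$. Binary search therefore finds $B^*$, and we keep the $K$ cheapest solutions for that bound.

Even if a random choice fails, every object output is an assignment, because it is obtained from some $a_0$ by node-disjoint cycles. The fingerprints keep the list free of repetitions. ∎

**Theorem 2.** *For all fixed $\beta,\varepsilon>0$ there is a constant $C$ such that, for integer costs between $0$ and $n^\beta$, the $K$ least cost assignments can be ranked, with probability at least $1-1/n$, in*
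$$\mathcal O(n^C+Kn^\varepsilon\log K)$$
*time. Each assignment is returned with its cost, as a pointer to a stored assignment and a list of $\mathcal O(n^\varepsilon)$ stored paths. It can be written out in $\mathcal O(n)$ time.*

*Proof.* Let $M$ be the least power of two not below $n^{C_0+2}$. Since $C_0$ is independent of $g$, we may take $g=C_0+3$, and Lemma 9 then supplies lists of length up to $M$. Repeat each use of it $\mathcal O(\log(nK))$ times and keep a longest list, breaking ties by least total cost. This list is correct whenever one repetition is. So all the uses below succeed with probability at least $1-1/n$.

Fix $B$. We explore, depth first, subinstances defined by a *prefix*, that is, by forcing arcs at the first few nodes of $\mathcal N_1$. In each one, request the best $1,2,4,\dots,M$ assignments, stopping early if they run out or exceed $B$. If there are fewer than $M$ solutions, output them.

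Otherwise, call the subinstance *full*. Extend its prefix one arc at a time, for as long as more than $M/2$ of the $M$ assignments found share an extension. The prefixes that branch off this chain, including the one-arc extensions of its last member, partition the subinstance into at most $n^2$ children. Each child contains at most $M/2$ of the assignments found. Explore the children, and stop the whole search as soon as $K$ solutions have been output.

A full subinstance with $\kappa$ solutions has at most $2\kappa/M-1$ full subinstances in its subtree. This follows by induction, in three cases:

- With no full child, use $\kappa\ge M$.
- With one full child, that child has at most $\kappa-M/2$ solutions.
- With two or more full children, add their bounds.

The unfinished subinstances lie on a single path, of length at most $n$. Thus $\mathcal O(K/M+n)$ full subinstances are visited. Apart from the repetitions, the search takes
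$$\tilde{\mathcal O}\big((K/M+n)(n^{C_0+2}+k^{10}M)+k^{10}K\big)=\tilde{\mathcal O}\big(k^{10}(K+nM)\big)$$
time.

By binary search, find the least integer $B$ for which $K$ solutions are reached. Take all the solutions for $B-1$, and complete the list with assignments of cost exactly $B$ from the run for $B$. Sort the list by cost. Since $\tilde{\mathcal O}(k^{10})=\mathcal O(n^\varepsilon)$ and $\log K=\mathcal O(n\log n)$, the bound holds with $C=C_0+6$.

The representation is that of Lemma 5. Its paths have at most $n$ arcs in total, so applying them to a copy of the stored assignment takes $\mathcal O(n)$ time. ∎

## 4 Conclusions

For polynomially bounded integer costs, the $\mathcal O(n^3)$ time per assignment of [4, 14] has been reduced to $\mathcal O(n^\varepsilon\log K)$ amortised time, apart from a polynomial term independent of $K$. The algorithm is Monte Carlo and its output is compressed.

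The proof gives $C=2^{\mathcal O(\varepsilon^{-3}\log(2/\varepsilon))}$ for fixed $\beta$. The method is therefore not a practical competitor of [14], and no computational experiments were made. The bound on the costs is needed mainly in Lemma 7, where costs become degrees of polynomials. It remains open whether the result extends to arbitrary costs, whether it can be made deterministic, and whether $C$ can be made independent of $\varepsilon$.
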